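# Corrected Priors for Instance-Optimal Bayesian Exploration in Non-Parametric Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling and the Bayes-optimal policy turn a prior over reward distributions into a bandit algorithm, and they are the policies that idealized pretrained agents implement. Yet, little is known about their regret on a fixed instance when the prior is non-parametric or misspecified. In this work, we show that, for rewards in $[0,1]$, a small perturbation makes *every* prior instance-optimal. First, we show that some modification is needed: both policies can have regret of order $T/\log^2T$, even if the true instance lies in the Kullback–Leibler support of the prior. Then, we introduce a data-independent correction that perturbs each prior draw along least-favorable directions. Whatever the original prior, the corrected posterior tails of each mean are bounded above and below in terms of the empirical likelihood. Finally, we prove that exact Thompson sampling with the corrected prior attains the Burnetas–Katehakis regret bound, including its constant. If the arms are independent under the prior, so does the exact finite-horizon Bayes-optimal policy. Neither result requires the original prior to support the true instance.

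## 1 Introduction

A Bayesian approach to multi-armed bandits starts from a prior over the reward distributions. Two policies are then canonical. *Thompson sampling* (Thompson, 1933) pulls the best arm of a posterior draw. The *Bayes-optimal policy* (Bradt et al., 1956) maximizes the prior-averaged reward over a horizon $T$.

Both policies also arise from pretraining. An agent trained to maximize reward on simulated tasks approximates the Bayes-optimal policy (Ortega et al., 2019). An agent trained to predict the best arm approximates Thompson sampling (Lee et al., 2023). Here, the prior is whatever the simulator produces, and it need not contain the instance on which the agent is deployed.

On a fixed instance, the benchmark is the logarithmic lower bound of Lai & Robbins (1985), in the general form of Burnetas & Katehakis (1996). For bounded rewards, several algorithms attain this bound, but they do not take a prior as input. For exact Bayesian policies, three questions remain:

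> ① Does a non-parametric prior with large support guarantee small regret on a fixed instance?
>
> ② Can an arbitrary prior be repaired before any data are seen, using only samples from it?
>
> ③ Do Thompson sampling and the Bayes-optimal policy then attain the optimal regret constant?

We answer each question in turn.

① We construct a prior whose Kullback–Leibler (KL) support contains every positive continuous density. Under this prior, both policies have **almost linear regret** on an instance with a uniform arm (Theorem 1).

② We introduce a **prior correction** that applies a geometric number of random moves to each prior draw. It depends neither on the data nor on the horizon. It yields finite-sample bounds on posterior tails whose constants do not depend on the original prior (Theorem 2).

③ We prove that the corrected policies attain the **Burnetas–Katehakis bound**. For Thompson sampling, the original prior may couple the arms arbitrarily (Theorem 3). For the Bayes-optimal policy, it may be any product prior on any number of arms (Theorem 4).

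In sum, instance-optimal exploration can be obtained by changing only the distribution of the training tasks.

## 2 Related Work

**Optimal policies for bounded rewards.** The Burnetas–Katehakis bound is attained by minimum-divergence and confidence-bound rules (Honda & Takemura, 2010; Garivier et al., 2022). See Gupta et al. (2026) for recent empirical-likelihood policies. The closest result to our Theorem 3 is the optimal sampler of Riou & Honda (2020), which puts Dirichlet weights on the observed rewards and on the point $1$. It is a fixed resampling scheme and cannot use a given prior.

**Posterior-based policies.** Sharp constants are known in parametric models (Kaufmann et al., 2012; Agrawal & Goyal, 2013; Kaufmann, 2018). Even there, optimality can depend on the prior (Honda & Takemura, 2014). For Dirichlet process priors, Vashishtha & Maillard (2025) bound the prior-averaged regret, and a recent preprint (arXiv:2612.39248) gives logarithmic regret for a bounded-memory variant. Existing guarantees for general misspecified priors depend on the prior mass of the truth or on the distance to a correct prior (Liu & Li, 2016; Simchowitz et al., 2021).

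**Bayes-optimal policies.** Lai (1987) determines the asymptotic prior-averaged regret in exponential families. The closest result to our Theorem 4 is by Lattimore (2016). He proves logarithmic regret on fixed Gaussian instances for the finite-horizon Gittins rule and, with two arms, for the Bayes-optimal policy. Bounded rewards and the sharp constant are among the problems his analysis leaves open. For best-arm identification, Bayes-optimality is known not to imply frequentist optimality (Komiyama, 2022). To our knowledge, no earlier work shows that a Bayes-optimal policy is instance-optimal in a non-parametric model.

**Prior corrections.** Ray & van der Vaart (2020) add a least-favorable direction to a prior for causal inference. Melnychuk et al. (2026) perturb each prior draw along its own least-favorable direction, independently of the data, and we use this technique. Both works concern deviations of order $N^{-1/2}$ after $N$ samples. Regret instead depends on posterior probabilities of order $1/T$, so we need different directions and must iterate them.

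## 3 Preliminaries

**Notation.** Let $\mathcal P$ be the set of distributions on $[0,1]$. We write $Pf=\int f\,dP$, $\mu(P)$ for the mean of $P$, and $\delta_z$ for a point mass. We fix a reference distribution $\rho\in\mathcal P$ with an atom at $1$ and let $\mathcal P_\rho=\{P:P\ll\rho\}$. For example, $\rho$ may mix Lebesgue measure with atoms at all rationals. Then $\mathcal P_\rho$ contains all densities, all distributions on the rationals, and their mixtures.

**Problem setup.** An instance is $\nu=(\nu_1,\dots,\nu_K)\in\mathcal P_\rho^K$. Each arm $a$ has an i.i.d. sequence of rewards from $\nu_a$, revealed one pull at a time. Let $\mu^*=\max_a\mu(\nu_a)$ and $\Delta_a=\mu^*-\mu(\nu_a)$. If $N_a(T)$ counts the pulls of arm $a$, the regret is $R_T(\nu)=\sum_a\Delta_a\,\mathbb E_\nu N_a(T)$. Define

$$
\mathcal K(P,y)=\inf\{\mathrm{KL}(P\|P'):P'\in\mathcal P,\ \mu(P')\ge y\},
\qquad
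\mathrm{BK}(\nu)=\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathcal K(\nu_a,\mu^*)}.
$$

Policies with sub-polynomial regret on all instances satisfy $\liminf_T R_T(\nu)/\log T\ge\mathrm{BK}(\nu)$ (Burnetas & Katehakis, 1996). Restricting the alternatives $P'$ to $\mathcal P_\rho$ does not change this constant, because any mass singular to $\nu_a$ can be moved to $1$.

**Empirical likelihood.** Let $f_{\lambda,y}(z)=1-\lambda(z-y)$. For $y\in(0,1)$, Honda & Takemura (2010) prove the dual formula

$$
\mathcal K(P,y)=\max_{0\le\lambda\le 1/(1-y)}P\log f_{\lambda,y}. \tag{1}
$$

For rewards $z_1,\dots,z_N$ with empirical distribution $P_N$ and average $\bar z_N$, let

$$
W_N(y)=\max_{0\le\lambda\le1/(1-y)}\ \prod_{i=1}^N f_{\lambda,y}(z_i)=\exp\{N\mathcal K(P_N,y)\},
$$

with $W_0=1$. This is non-decreasing in $y$. Its reciprocal is the empirical likelihood ratio (Owen, 1988) of the hypothesis $\mu\ge y$, with $1$ allowed as an extra support point.

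**Priors.** A prior $\Pi$ is any distribution of $(P_1,\dots,P_K)$ on $\mathcal P^K$. We write $\mu_a=\mu(P_a)$ for the random means. We keep three examples in mind.

***Example A*** (Point prior). $\Pi$ is a point mass at one guess of the instance. It never learns that the guess is wrong.

***Example B*** (Dirichlet processes). The arms have independent Dirichlet process priors (Clayton & Berry, 1985).

***Example C*** (Simulator). A generative model produces all arms jointly, so one arm may carry information about the others.

**Bayesian policies.** In each round, Thompson sampling draws $(P_1,\dots,P_K)$ from the posterior and pulls an arm with the largest $\mu_a$.

For a prior $\Gamma$ and $n$ remaining rounds, let $V_n(\Gamma)$ be the largest expected total reward. Let $Q_n(\Gamma,a)$ be the largest among policies that start with arm $a$. The *Bellman gap* is

$$
g_n(\Gamma,a)=V_n(\Gamma)-Q_n(\Gamma,a)\ge0 .
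$$

A Bayes-optimal policy always pulls an arm whose gap under the current posterior is zero. Both policies may break ties arbitrarily.

## 4 Non-Parametric Bandits with Corrected Priors

We address questions ①–③ in Sec. 4.1–4.3, respectively. All proofs are in Appendix A.

### 4.1 Large Support and Almost Linear Regret

A distribution is in the KL support of a prior if every KL ball around it has positive prior mass. This is the standard condition for posterior consistency, but it does not control exploration.

**Theorem 1** (Almost linear regret). *Consider two arms, where arm 2 is known to pay $1/4$. There is a prior for arm 1 whose KL support contains every positive continuous density on $[0,1]$ and which has the following property. If $\nu_1$ is uniform on $[0,1]$, then Thompson sampling and the Bayes-optimal policy both satisfy*

$$
R_T(\nu)\ge \frac{T}{40\log^2T}\qquad\text{for all large }T .
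$$

The failure comes from a nuisance feature of the reward distribution. Under this prior, all distributions with a large mean have very thin left tails. A single small reward then convinces the posterior that the arm is bad, and the arm is abandoned.

### 4.2 Prior Correction

To prevent this, each prior draw needs a counterpart that has a higher mean and explains the data nearly as well. To avoid excessive exploration, it also needs counterparts with lower means. We use two maps.

*Raising the mean.* Let $y\in(0,1)$. If $\mu(P)\ge y$, set $\mathsf{Up}_yP=P$. Otherwise, set

$$
\mathsf{Up}_yP=\frac{1}{f_{\lambda,y}}\cdot P+\big(1-P[1/f_{\lambda,y}]\big)\delta_1,
\qquad
\lambda=\sup\Big\{\lambda'\in\big[0,\tfrac1{1-y}\big):P[1/f_{\lambda',y}]\le1\Big\}. \tag{2}
$$

This is the least-favorable alternative to $P$, in the form found by Honda & Takemura (2010).

*Lowering the mean.* For $s\in(0,1)$, set

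$$
\mathsf{Down}_sP(dz)=\frac{1-sz}{1-s\mu(P)}\,P(dz).
$$

> **Prior correction.** Fix $\varepsilon\in(0,1)$. Draw $(P_1,\dots,P_K)\sim\Pi$ and process each arm independently:
>
> 1. Replace the current distribution $P$ by $(1-u)P+u\delta_0$, with $u\sim\mathrm{Unif}[0,\varepsilon]$.
> 2. With probability $1-\varepsilon$, stop. Otherwise, replace $P$ by one of $\mathsf{Up}_yP$, $\mathsf{Down}_sP$ and $\rho$, chosen uniformly, with $y,s\sim\mathrm{Unif}(0,1)$. Then return to step 1.
>
> The law of the output is the **corrected prior** $\widetilde\Pi$.

**Construction.** The correction only post-processes draws from $\Pi$. With probability $1-\varepsilon$, it moves an arm by at most $\varepsilon$ in total variation. If $\Pi$ is a product prior, so is $\widetilde\Pi$. The move to $\rho$ ensures that the posterior is well defined on data from every instance. Step 1 smooths the posterior of the mean.

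**Interpretation.** The two maps change the likelihood of any dataset by a factor controlled by $W_N$, whichever $P$ they are applied to. Because the number of moves is geometric, one further move costs only a constant factor in prior mass. Together, these facts pin down the posterior tails.

**Remark 1** (The original prior is retained). On an arm with $N_a$ observations, the correction stops immediately with $u\le\varepsilon/(N_a+1)$ with probability $(1-\varepsilon)/(N_a+1)$. In that case, $(1-u)^{N_a}\ge1-\varepsilon$. Hence, the corrected marginal likelihood is at least $\prod_a(1-\varepsilon)^2/(N_a+1)$ times the original one, and cumulative log-loss grows by only a logarithmic term.

### 4.3 Asymptotic Properties of the Corrected Policies

Let $D$ be a dataset with any fixed number of rewards from each arm. For an arm $a$, the quantities $N$, $\bar z_N$ and $W_N$ refer to the rewards of that arm alone. Let $C=9/\varepsilon$.

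**Theorem 2** (Corrected posterior tails). *Let $\Pi$ be any prior, and let $x,\gamma\in(0,1)$. The following hold for almost every $D$ under the corrected prior predictive.*

*(a) Upper tail:*

$$
\widetilde\Pi(\mu_a>x\mid D)\le\beta_N(x):=\frac{C(N+1)^2}{(1-x)\,W_N(x)}.
$$

*(b) Posterior odds: if $x+2\gamma<1$ and $B$ is an event that depends only on $(P_c)_{c\ne a}$, then*

$$
\widetilde\Pi(\mu_a\le x,\,B\mid D)\le\frac{C(N+1)}{\gamma^2}\,G_N\;\widetilde\Pi(\mu_a>x,\,B\mid D),
$$

*where $G_N=e^{-N\gamma^2}$ if $N\ge1$ and $\bar z_N\ge x+3\gamma$, and $G_N=W_N(x+2\gamma)$ otherwise.*

*(c) Smoothness: for all intervals $I\subseteq[x+\gamma,1]$,*

$$
\widetilde\Pi(\mu_a\in I\mid D)\le\frac{N+1}{\varepsilon\gamma^2}\,|I|\;\widetilde\Pi(\mu_a>x\mid D).
$$

By (a) and (b), the posterior probability of $\mu_a>x$ lies between $1/W_N(x+2\gamma)$ and $1/W_N(x)$, up to factors polynomial in $N$. This holds whatever the other arms have revealed, and it suffices for Thompson sampling.

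**Theorem 3** (Optimality of Thompson sampling). *For every prior $\Pi$ and every $\varepsilon\in(0,1)$, Thompson sampling with prior $\widetilde\Pi$ satisfies*

$$
\limsup_{T\to\infty}\frac{R_T(\nu)}{\log T}\le\mathrm{BK}(\nu)\qquad\text{for every }\nu\in\mathcal P_\rho^K. \tag{3}
$$

The Bayes-optimal policy is harder to analyze, because it is defined only through a dynamic program over infinite-dimensional states. Bounds on its prior-averaged regret do not help, since the true instance may be far from all typical prior draws. We therefore bound its Bellman gaps at individual histories. Roughly, an arm has a positive gap once its chance of exceeding some level is a small multiple of $1/T$, while another arm exceeds a higher level with chance at least $T^{-1+\alpha}$.

**Theorem 4** (Optimality of the Bayes-optimal policy). *For every product prior $\Pi$ and every $\varepsilon\in(0,1)$, the Bayes-optimal policies for $\widetilde\Pi$ and horizon $T$ satisfy Eq. (3). The same holds for any policies that only pull arms with Bellman gap at most $1/T$.*

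By the lower bound in Sec. 3, both theorems give $R_T(\nu)/\log T\to\mathrm{BK}(\nu)$. Theorem 3 covers Examples A–C, and Theorem 4 covers Examples A and B. Both cover the prior of Theorem 1, whose regret drops from almost linear to optimal for the example of $\rho$ in Sec. 3.

## 5 Discussion

**Limitations.** Our regret bounds are asymptotic, and their lower-order terms deteriorate as $\varepsilon\to0$. We analyze idealized policies and do not address computation. Whether some correction extends Theorem 4 to dependent arms remains open.

**Conclusion.** Large support does not make a non-parametric prior safe for exploration. One generic correction does, and it gives the standard Bayesian policies the optimal regret constant.

## A Theoretical Results

**Null sets.** Adaptive sampling does not change the posterior given the observed rewards. With positive probability, the last move on every arm is the move to $\rho$, and then every output satisfies $P_a\ge(1-\varepsilon)\rho$. So the corrected prior predictive dominates the law of any finite dataset from $\nu\in\mathcal P_\rho^K$.

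Statements that hold for almost every history, including Theorem 2 and Bellman optimality, therefore hold almost surely under $\nu$. By Fubini's theorem, from almost every history, Theorem 2 also continues to hold almost surely when further rewards are drawn from the posterior predictive.

### A.1 Auxiliary Results

The first lemma is the standard bound for universal portfolios (Cover & Ordentlich, 1996).

**Lemma 1.** *If $h(v)=\sum_{k=0}^Nc_kv^k(1-v)^{N-k}$ with all $c_k\ge0$, then $\max_{[0,1]}h\le(N+1)\int_0^1h$. In particular,*

$$
W_N(y)\le(N+1)(1-y)\int_0^{1/(1-y)}\prod_{i=1}^Nf_{\lambda,y}(z_i)\,d\lambda. \tag{4}
$$

*Proof.* We have $v^k(1-v)^{N-k}\le\binom Nk^{-1}=(N+1)\int_0^1t^k(1-t)^{N-k}dt$. For Eq. (4), put $v=\lambda(1-y)$. Then $f_{\lambda,y}(z)=(1-v)+v\frac{1-z}{1-y}$, so the product has the required form. ∎

**Lemma 2.** *If $\mu(P)<y<1$, then $\mathsf{Up}_yP$ is a distribution with mean $y$, and the number $\lambda$ in Eq. (2) satisfies $\lambda\ge y-\mu(P)$.*

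*Proof.* The function $h(\lambda')=P[1/f_{\lambda',y}]$ is continuous on $[0,1/(1-y))$, with $h(0)=1$ and $h'(0)=\mu(P)-y<0$. So $\lambda>0$. Write $f=f_{\lambda,y}$.

If $\lambda<1/(1-y)$, then $h(\lambda)=1$. Otherwise $f(1)=0$, and $h(\lambda)\le1$ by Fatou's lemma. In both cases, $f>0$ holds $P$-almost surely, and $P'=\mathsf{Up}_yP$ is a distribution with

$$
1-\lambda(\mu(P')-y)=P'f=1+(1-h(\lambda))f(1)=1 .
$$

Hence $\mu(P')=y$. Finally,

$$
y-\mu(P)\le d_{\mathrm{TV}}(P,P')\le P(1-1/f)_+\le P(f-1)_+\le\lambda.\qquad∎
$$

The next lemma concerns samples from a fixed distribution. Part (i) uses the mixture argument of Agrawal et al. (2021).

**Lemma 3.** *Let the rewards be i.i.d. from $P\in\mathcal P$.*

*(i) If $0<y<y'<1$ and $y'\le\mu(P)$, then $\mathbb E[W_N(y)^{y'/y}]\le N+1$.*

*(ii) Let $\mu(P)<x<1$ and $c>0$, and define $H_T=\{N\ge0:\beta_N(x)>c/T\}$. Then*

$$
\limsup_{T\to\infty}\frac{\mathbb E|H_T|}{\log T}\le\frac1{\mathcal K(P,x)},
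\qquad
\mathbb P\big(H_T\not\subseteq[0,\log^2T)\big)=o(1/T).
$$

*(iii) If $\mu(P)<\mu^*\le1$, then $\mathcal K(P,x)\uparrow\mathcal K(P,\mu^*)$ as $x\uparrow\mu^*$.*

*Proof.* (i) Let $t=y/y'$. If $\mu(P')\ge y'$, then $(1-t)P_N+tP'$ has mean at least $y$. By convexity of KL, $\mathcal K(P_N,y)\le t\,\mathcal K(P_N,y')$. So $W_N(y)^{y'/y}\le W_N(y')$. Now take expectations in Eq. (4), using $Pf_{\lambda,y'}\le1$.

(ii) The objective in Eq. (1) is concave in $\lambda$ and vanishes at $0$. Its maximum therefore equals its supremum over $\lambda<1/(1-y)$, where $\log f_{\lambda,y}$ is bounded.

Fix $0<\kappa'<\kappa<\mathcal K(P,x)$, and choose such a $\lambda$ with $P\log f_{\lambda,x}>\kappa$. Hoeffding's inequality gives $\mathbb P(W_N(x)<e^{N\kappa})\le e^{-c'N}$ for some $c'>0$. For large $T$ and $N\ge(\log T)/\kappa'$, the bound $W_N(x)\ge e^{N\kappa}$ implies $\beta_N(x)\le ce^{-N\kappa'}\le c/T$. So $\mathbb P(N\in H_T)\le e^{-c'N}$ for these $N$. Summing over $N$ and letting $\kappa'\uparrow\mathcal K(P,x)$ proves the first claim. Summing over $N\ge\log^2T$ proves the second.

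(iii) The function $\mathcal K(P,\cdot)$ is non-decreasing. If $\mu^*<1$, then $P\log f_{\lambda,x}\to P\log f_{\lambda,\mu^*}$ for each $\lambda<1/(1-\mu^*)$, and Eq. (1) gives the claim. If $\mu^*=1$, take $\lambda=1/(2(1-x))$. Then $f_{\lambda,x}\ge1/2$, and $f_{\lambda,x}(z)\to\infty$ for $z<1$. Hence $\mathcal K(P,x)\to\infty$. ∎

**Lemma 4** (Dominated arms). *Let $\Gamma$ be a product prior, $b\ne a$, and $\gamma\in(0,1)$. If*

$$
\Gamma(\mu_a>x)+\Gamma(\mu_b\le x+\gamma)\le\frac{\gamma}{4n},
$$

*then $g_n(\Gamma,a)\ge\gamma/2$.*

*Proof.* Let $\pi$ be any policy that starts with $a$. Define $\pi'$ as follows. It draws a private copy of $P_a$ from the prior and runs $\pi$. Whenever $\pi$ requests $a$, it feeds $\pi$ a reward simulated from this copy, and pulls $b$ without showing the result to $\pi$.

By independence, the simulated run has the same law as a real one. So $\pi'$ gains $\mathbb E[N_a(n)(\mu_b-\mu_a)]$ over $\pi$, where $1\le N_a(n)\le n$. Outside an event of probability at most $\gamma/(4n)$, we have $\mu_b-\mu_a\ge\gamma$. The gain is thus at least $3\gamma/4-\gamma/4$. ∎

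### A.2 Proof of Theorem 1

Take a countable set of positive continuous densities that is dense, in the uniform norm, among all such densities. List it as $h_1,h_2,\dots$, with each member repeated infinitely often. Define densities

$$
p_j(z)\propto h_j(z)\exp\big(-z^{-1/2}\,\mathbf 1\{z<1/j\}\big).
$$

The normalizing constant is at most $1$. For any positive continuous density $h$, it follows that

$$
\mathrm{KL}(h\|p_j)\le\mathrm{KL}(h\|h_j)+\int_0^{1/j}h(z)z^{-1/2}dz .
$$

Hence $\inf_j\mathrm{KL}(h\|p_j)=0$.

Each function $p_j(z)\exp(z^{-1/2})$ is bounded. We can therefore choose weights $w_j>0$ with $\sum_jw_j\le1/2$ and $\sum_jw_jp_j(z)\le\exp(-z^{-1/2})$. Give $p_j$ prior mass $w_j$, and give the remaining mass to $\mathrm{Unif}[0,1/4]$. This prior has the claimed support, and its predictive dominates Lebesgue measure.

With probability $1/(9\log^2T)$, the first reward in the sequence of arm 1 is at most $1/(9\log^2T)$. Once this reward is observed, the posterior probability of $\mu_1>1/8$ is at most $T^{-3}$. By Lemma 4 with $x=1/8$ and $\gamma=1/16$, the Bayes-optimal policy never pulls arm 1 again. Thompson sampling pulls it again with probability at most $T^{-2}$. Since $\Delta_2=1/4$, both satisfy

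$$
R_T(\nu)\ge\frac{(T-1)(1-T^{-2})}{36\log^2T}\ge\frac{T}{40\log^2T}
$$

for large $T$. ∎

### A.3 Proof of Theorem 2

Let $\Theta$ be the Markov kernel of step 1, and let $\Lambda$ be that of one move in step 2. We compose kernels from left to right. The correction of one arm is

$$
\mathsf C=(1-\varepsilon)\sum_{j\ge0}\varepsilon^j\,\Theta(\Lambda\Theta)^j=(1-\varepsilon)\Theta+\varepsilon\,\mathsf C\Lambda\Theta .
$$

Let $(\Lambda\Theta)_a$ act on arm $a$ only. Then, as measures on $\mathcal P^K$,

$$
\widetilde\Pi\ \ge\ \varepsilon\,\widetilde\Pi\,(\Lambda\Theta)_a. \tag{5}
$$

For an event $A\subseteq\mathcal P^K$, define the measure $M_A=\int_A\bigotimes_cP_c^{\otimes N_c}\,d\widetilde\Pi$ on datasets. Then $M=M_{\mathcal P^K}$ is the prior predictive, and $\widetilde\Pi(A\mid D)=dM_A/dM$. It thus suffices to prove inequalities between these measures. We will use that, for $u\le1/(N+1)$,

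$$
\big((1-u)P+u\delta_0\big)^{\otimes N}\ge e^{-1}P^{\otimes N}. \tag{6}
$$

**(a)** If $\mu(P)>x$, the density of $\mathsf{Down}_sP$ with respect to $P$ is at least

$$
\frac{1-sz}{1-sx}=f_{\lambda,x}(z),\qquad\lambda=\frac{s}{1-sx}.
$$

As $s$ ranges over $(0,1)$, $\lambda$ ranges over $(0,1/(1-x))$, and $ds/d\lambda=(1+\lambda x)^{-2}\ge(1-x)^2$. By Eq. (4),

$$
\int_0^1(\mathsf{Down}_sP)^{\otimes N}ds\ \ge\ \frac{(1-x)W_N(x)}{N+1}\,P^{\otimes N}.
$$

On the right of Eq. (5), keep only the draws with $\mu_a>x$, the move $\mathsf{Down}$, and $u\le\varepsilon/(N+1)$. With Eq. (6), this gives

$$
M\ \ge\ \frac{\varepsilon}{3e(N+1)}\cdot\frac{(1-x)W_N(x)}{N+1}\;M_{\{\mu_a>x\}} .
$$

Since $3e<9$, this proves (a).

**(b)** Let $\mu(P)\le x$ and $y\in[x+\gamma,x+2\gamma]$. By Lemma 2, $\mathsf{Up}_yP$ has mean $y$, and $\lambda\ge\gamma$. We always have $\prod_if_{\lambda,y}(z_i)\le W_N(x+2\gamma)$. If $\bar z_N\ge x+3\gamma$, we also have

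$$
\prod_if_{\lambda,y}(z_i)\le e^{-\lambda N(\bar z_N-y)}\le e^{-N\gamma^2}.
$$

Therefore $(\mathsf{Up}_yP)^{\otimes N}\ge G_N^{-1}P^{\otimes N}$.

If the subsequent step 1 has $u\le\varepsilon\gamma/(N+1)$, the mean remains at least $y-u>x$. The event $B$ is unaffected. Keeping only these terms in Eq. (5) gives

$$
M_{\{\mu_a>x\}\cap B}\ \ge\ \frac\varepsilon3\cdot\gamma\cdot\frac{\gamma}{N+1}\cdot\frac1{e\,G_N}\;M_{\{\mu_a\le x\}\cap B},
$$

which proves (b).

**(c)** The correction always ends with step 1. Condition on everything except the last weight $u$ of arm $a$. Then $P_a=P^u:=(1-u)P^0+u\delta_0$, with $P^0$ fixed and $u\sim\mathrm{Unif}[0,\varepsilon]$. Let $m=\mu(P^0)$. If $m<x+\gamma$, then $\mu_a\in I$ is impossible.

Otherwise, let $\ell=\min(\varepsilon,1-x/m)\ge\varepsilon\gamma$. Up to an endpoint, $\mu_a>x$ is equivalent to $u\in[0,\ell]$. The values of $u$ with $\mu_a\in I$ form a subset $J\subseteq[0,\ell]$ of length at most $|I|/\gamma$.

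Fix a measurable set of datasets, and let $h(u)$ be its probability given $u$. Since $P^u=(1-u/\ell)P^0+(u/\ell)P^\ell$, Lemma 1 applies to $h$ in the variable $u/\ell$. Hence,

$$
\int_Jh\ \le\ \frac{|I|}{\gamma}\cdot\frac{N+1}{\ell}\int_0^\ell h\ \le\ \frac{(N+1)|I|}{\varepsilon\gamma^2}\int_0^\ell h .
$$

Averaging over the conditioning proves (c) for each $I$. Approximation by intervals with rational endpoints makes the statement simultaneous in $I$. ∎

### A.4 Proof of Theorem 3

We use the decomposition of Agrawal & Goyal (2013). Let arm 1 be optimal and arm $a$ suboptimal. Fix $x\in(\mu(\nu_a),\mu^*)$ and let $\gamma=(\mu^*-x)/4$. We split the pulls of $a$ according to its sampled mean.

**Sampled mean above $x$.** By Theorem 2(a), the rounds in which arm $a$ has $\beta_N(x)\le1/T$ contribute at most one such pull in expectation. The other rounds contribute at most $|H_T|$ pulls, with $H_T$ as in Lemma 3(ii) for $P=\nu_a$ and $c=1$.

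**Sampled mean at most $x$.** In this case, all sampled means are at most $x$. Apply Theorem 2(b) to arm 1, with $B=\{\mu_c\le x\text{ for all }c\ne1\}$. On $\{\mu_1>x\}\cap B$, arm 1 is pulled. So, given a history with $N$ pulls of arm 1, the probability of this case is at most $\omega_N:=C(N+1)G_N/\gamma^2$ times the probability of pulling arm 1.

Arm 1 is pulled at most once for each value of $N$. The expected number of such rounds is therefore at most $\sum_N\mathbb E\,\omega_N$.

Let $r=(x+3\gamma)/(x+2\gamma)>1$. By Hölder's inequality, Lemma 3(i) and Hoeffding's inequality,

$$
\mathbb E\,G_N\le e^{-N\gamma^2}+(N+1)^{1/r}e^{-2N\gamma^2(1-1/r)} .
$$

So $\sum_N\mathbb E\,\omega_N$ is finite.

Combining the two cases gives $\limsup_T\mathbb E_\nu N_a(T)/\log T\le1/\mathcal K(\nu_a,x)$. Let $x\uparrow\mu^*$ and use Lemma 3(iii). ∎

### A.5 A Lower Bound on Bellman Gaps

In this subsection, $\Gamma$ is a product prior, and all probabilities refer to the Bayesian model with prior $\Gamma$. Fix $\alpha\in(0,1)$ and set

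$$
\eta=T^{-\alpha/5},\qquad q=T^{-1+7\alpha/10}.
$$

The argument has three steps. Moving a pull to the front is cheap if it would be made anyway (Lemma 5). The most promising arm is very likely to be pulled at some point (Lemma 6). Moving a few such pulls to the front may reveal that arm $a$ is dominated, which outweighs the cost (Proposition 1).

**Lemma 5** (Exchange). *Let $n\ge2$ and $b\ne a$. Let $\pi$ pull $a$ first and then continue optimally. Let $\Gamma^{+b}$ be the random posterior after one pull of $b$. Then*

$$
g_n(\Gamma,a)\ge\mathbb E\,g_{n-1}(\Gamma^{+b},a)-\mathbb P(\pi\text{ never pulls }b).
$$

*Proof.* Let $\pi'$ pull $b$, store the reward, and then imitate $\pi$. It answers the first request for $b$ with the stored reward, and it stops after $n$ real pulls.

If $\pi$ requests $b$, both policies collect the same rewards. Otherwise, $\pi'$ loses at most the last reward of $\pi$. So its value is at least $Q_n(\Gamma,a)-\mathbb P(\pi\text{ never pulls }b)$.

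On the other hand, $\pi'$ starts with $b$ and then $a$. Its value is thus at most

$$
\mathbb E\mu_b+\mathbb E\,Q_{n-1}(\Gamma^{+b},a)=Q_n(\Gamma,b)-\mathbb E\,g_{n-1}(\Gamma^{+b},a).
$$

The claim follows from $Q_n(\Gamma,b)\le V_n(\Gamma)$. ∎

**Lemma 6** (Promising arms are pulled). *Let $T$ be sufficiently large, depending only on $\alpha$, and let $n\in[T/4,T]$. Suppose $\Gamma(\mu_b\ge y)\ge q$, and put $\zeta=(\max_{c\ne b}\mu_c-y+\eta)_+$. Then a Bayes-optimal policy $\pi$ for horizon $n$ satisfies*

$$
\mathbb P(\pi\text{ never pulls }b)\le C_1\frac{\log T}{\eta}\,\mathbb E\zeta+T^{-2},
$$

*where $C_1$ is an absolute constant.*

*Proof.* Let $\ell=\lceil2\log_2T\rceil$ and $w=\lfloor T/(8\ell)\rfloor$. Split the first $\ell w\le n$ rounds into $\ell$ blocks of length $w$.

Consider the start of a block at which $b$ has not yet been pulled and the posterior mean of $\zeta$ is at most $\theta:=w\eta/(8T)$. Condition on this history, and let $n'$ be the remaining horizon. Let $E$ be the event that $\pi$ does not pull $b$ in the block. We claim that $\mathbb P(E)\le1/2$.

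Suppose not, and consider the following alternative. It tests $b$ with $k=\lceil8\eta^{-2}\log T\rceil$ pulls, and the test passes if their average is at least $y-\eta/4$. After a pass, it pulls $b$ throughout. Otherwise, it runs $\pi$ and ignores the test data. Truncating this plan to $n'$ rounds costs at most $k$. If $A_t$ denotes the actions in a run of $\pi$ on separate rewards, the gain over $\pi$ is at least

$$
-k+\mathbb E\Big[\mathbf 1\{\text{pass}\}\sum_{t\le n'}(\mu_b-\mu_{A_t})\Big].
$$

By Hoeffding's inequality, the event $\{\text{pass},\ \mu_b<y-\eta/2\}$ has probability at most $1/T$. It therefore contributes at least $-1$.

The posterior of $b$ is unchanged, so the event $F=\{\text{pass},\ \mu_b\ge y-\eta/2\}$ has probability at least $q(1-1/T)\ge q/2$. On $F$, every round with $A_t\ne b$ contributes at least $\eta/2-\zeta$. The sum is then at least $\mathbf 1_E\,w\eta/2-T\zeta$.

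Both $E$ and $\zeta$ are determined by the other arms and the randomization of $\pi$, so they are independent of $F$. The gain is thus at least

$$
-k-1+\frac q2\Big(\frac{w\eta}4-\frac{w\eta}8\Big)=-k-1+\frac{qw\eta}{16}.
$$

Here, $qw\eta$ has order $T^{\alpha/2}/\log T$, while $k$ has order $T^{2\alpha/5}\log T$. The gain is positive for large $T$. This contradicts optimality and proves the claim.

The posterior mean of $\zeta$ is a non-negative martingale. By Doob's inequality, it ever exceeds $\theta$ with probability at most $\mathbb E\zeta/\theta$. Hence $\mathbb P(\pi\text{ never pulls }b)\le\mathbb E\zeta/\theta+2^{-\ell}$, which gives the stated bound. ∎

**Proposition 1.** *Fix $\gamma\in(0,1)$, and let $T$ be sufficiently large, depending only on $K$, $\alpha$ and $\gamma$. Let $n\in[T/2,T]$, $x\in(0,1)$, and $\Phi(y)=\sum_{c\ne a}\Gamma(\mu_c>y)$. Suppose that:*

- *(P1) $\Gamma(\mu_a>x)\le\gamma/(8T)$.*
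- *(P2) For each $c\ne a$, after any $j\le\log^2T$ samples of arm $c$, the posterior $\Gamma'$ almost surely satisfies $\Gamma'(\mu_c\in I)\le(\log^3T)\,|I|\,\Gamma'(\mu_c>x)$ for all intervals $I\subseteq[x+\gamma,1]$.*
- *(P3) $p:=\Phi(x+2\gamma)\ge T^{-1+\alpha}$ and $\Phi(x)\le T^{\alpha/10}p$.*

*Then $g_n(\Gamma,a)>1/T$.*

*Proof.* **An auxiliary procedure.** Let $m=\lceil10\gamma^{-2}\log T\rceil$, so that $Km\le\log^2T$ for large $T$. We pull arms other than $a$ as follows. Let $\Gamma_j$ be the posterior after $j$ pulls.

1. If $\Gamma_j(\mu_c\le x+\gamma)\le T^{-2}$ for some $c\ne a$, stop with *success*.
2. Otherwise, compute the quantiles $y_c=\inf\{y:\Gamma_j(\mu_c>y)\le q\}$ for $c\ne a$. Let $b$ maximize $y_c$.
3. If $y_b\le x+2\gamma$, stop with *failure*. Otherwise, pull $b$.

We also stop after $Km$ pulls. Let $\tau$ be the number of pulls made.

**Probability of success.** Let $\bar z_c$ be the average of the first $m$ rewards in the sequence of arm $c$. By Hoeffding's inequality, $\mathbb P(|\mu_c-\bar z_c|\ge\gamma/2)\le T^{-4}$. By Markov's inequality, outside an event of probability $KT^{-2}$, the following holds for every $c$: given these $m$ rewards, the posterior probability of $|\mu_c-\bar z_c|\ge\gamma/2$ is at most $T^{-2}$.

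Outside that event, consider an arm $c$ that has been pulled $m$ times. If $\bar z_c\ge x+3\gamma/2$, it triggers success. Otherwise $y_c\le x+2\gamma$, and it is never pulled again. The procedure then ends in success or failure within $(K-1)m$ pulls.

At failure, the posterior probability of $\max_{c\ne a}\mu_c>x+2\gamma$ is at most $Kq$. The prior probability of this event is at least $p/K$. Since $q=o(p)$,

$$
\mathbb P(\text{success})\ge\frac pK-Kq-KT^{-2}\ge\frac p{2K}. \tag{7}
$$

The posterior of $a$ never changes. At success, (P1) and Lemma 4 therefore give $g_{n-\tau}(\Gamma_\tau,a)\ge\gamma/2$.

**Cost of one pull.** Consider a step $j<\tau$, and put $y=y_b$. By the definition of the quantiles,

$$
\Gamma_j(\mu_b\ge y)\ge q,\qquad\Gamma_j(\mu_c>y)\le q\quad\text{for all }c\ne a .
$$

Moreover, $y-\eta\ge x+\gamma$ for large $T$. For $c\notin\{a,b\}$, (P2) yields

$$
\mathbb E_{\Gamma_j}(\mu_c-y+\eta)_+\le\eta\,\Gamma_j(y-\eta\le\mu_c\le y)+q\le\eta^2(\log^3T)\,\Gamma_j(\mu_c>x)+q .
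$$

For $c=a$, the left side is at most $q$ by (P1). Let $S_j=\sum_{c\ne a}\Gamma_j(\mu_c>x)$. The variable $\zeta$ of Lemma 6 then satisfies $\mathbb E_{\Gamma_j}\zeta\le\eta^2(\log^3T)S_j+Kq$.

Now apply Lemma 5 at $\Gamma_j$. The initial pull of $a$ in that lemma leaves the posterior of $b$ unchanged and preserves the mean of $\zeta$ on average. At least $T/4$ rounds remain, so Lemma 6 applies to the continuation. We obtain

$$
g_{n-j}(\Gamma_j,a)\ge\mathbb E\big[g_{n-j-1}(\Gamma_{j+1},a)\mid\Gamma_j\big]-C_1\log T\Big(\eta(\log^3T)S_j+\frac{Kq}\eta\Big)-T^{-2}. \tag{8}
$$

**Summation.** The stopped process $S_{j\wedge\tau}$ is a non-negative martingale with mean $\Phi(x)$. By (P3), each of $\eta\Phi(x)$, $q/\eta$ and $T^{-2}$ is at most $T^{-\alpha/10}p$. Sum Eq. (8) over $j<\tau\le\log^2T$ and take expectations. Using Eq. (7) and $g\ge0$, we get

$$
g_n(\Gamma,a)\ge\frac{\gamma p}{4K}-O\big(T^{-\alpha/10}\log^6T\big)\,p\ \ge\ \frac{\gamma}{8K}\,T^{-1+\alpha}>\frac1T
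$$

for large $T$. ∎

### A.6 Proof of Theorem 4

Let arm 1 be optimal, and assume that some arm is suboptimal. Fix $x_0<\mu^*$ larger than all suboptimal means. Define

$$
\gamma_0=\frac{\mu^*-x_0}5,\qquad x_1=x_0+\gamma_0,\qquad r=\frac{x_1+3\gamma_0}{x_1+2\gamma_0}>1 .
$$

Choose $\alpha>0$ with $r(1-2\alpha)>1$. Let $J=\lceil10/\alpha\rceil$ and $\gamma=\gamma_0/(2J)$. For each suboptimal arm $a$, let $H_{a,T}=\{N:\beta_N(x_0)>\gamma/(8T)\}$, computed from its reward sequence.

**A good event.** Let $\mathcal E_T$ be the event that the following hold:

- (E1) Arm 1 has $W_N(x_1+2\gamma_0)\le T^{1-2\alpha}$ for all $N<\log^2T$.
- (E2) Every optimal arm has $\bar z_N\ge x_1+3\gamma_0$ for all $N\ge\log^2T$.
- (E3) Every suboptimal arm has $H_{a,T}\subseteq[0,\log^2T)$.

By Lemma 3(i) and Markov's inequality, (E1) fails with probability $O(T^{-r(1-2\alpha)}\log^4T)$. Hoeffding's inequality controls (E2), and Lemma 3(ii) controls (E3). Together, $\mathbb P_\nu(\mathcal E_T^c)=o(1/T)$.

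**Claim.** *For large $T$, almost surely on $\mathcal E_T$, a suboptimal arm $a$ is pulled only when its current count lies in $H_{a,T}$.*

We argue by induction over rounds. Let $\Gamma$ be the current posterior, which is a product, and let $n$ be the remaining horizon. Suppose that the count of $a$ is not in $H_{a,T}$. By Theorem 2(a),

$$
\Gamma(\mu_a>x_0)\le\frac{\gamma}{8T}. \tag{9}
$$

We show that $g_n(\Gamma,a)>1/T$, so that $a$ is not pulled.

**(1) Some optimal arm $b$ has $N\ge\log^2T$ pulls.** By (E2) and Theorem 2(b),

$$
\Gamma(\mu_b\le x_0+\gamma_0)\le C(N+1)\gamma_0^{-2}e^{-N\gamma_0^2}\le T^{-2}.
$$

Lemma 4 and Eq. (9) give $g_n(\Gamma,a)\ge\gamma_0/2>1/T$.

**(2) All optimal arms have fewer than $\log^2T$ pulls.** By the induction hypothesis and (E3), every arm has at most $\log^2T+1$ pulls. In particular, $n\ge T/2$. By (E1) and Theorem 2(b),

$$
\Phi(x_1)\ge\Gamma(\mu_1>x_1)\ge\Big(1+C(\log^2T+1)\gamma_0^{-2}\,T^{1-2\alpha}\Big)^{-1}\ge T^{-1+\alpha}.
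$$

Consider the levels $y_i=x_0+2i\gamma$ for $0\le i\le J$, so that $y_J=x_1$. Some $i<J$ satisfies $\Phi(y_i)\le T^{\alpha/10}\Phi(y_{i+1})$. Otherwise, we would have $\Phi(x_0)>T^{J\alpha/10}T^{-1+\alpha}\ge T^\alpha$, which contradicts $\Phi\le K$ for large $T$.

We apply Proposition 1 with $x=y_i$. Condition (P3) holds by the choice of $i$, since $\Phi(y_{i+1})\ge\Phi(x_1)$. Condition (P1) follows from Eq. (9). Condition (P2) follows from Theorem 2(c), because all sample sizes involved satisfy $N\le2\log^2T+1$, and so $(N+1)/(\varepsilon\gamma^2)\le\log^3T$ for large $T$. Hence $g_n(\Gamma,a)>1/T$, which proves the claim.

**Regret.** The claim gives

$$
\mathbb E_\nu N_a(T)\le\mathbb E_\nu|H_{a,T}|+T\,\mathbb P_\nu(\mathcal E_T^c).
$$

By Lemma 3(ii), $\limsup_T\mathbb E_\nu N_a(T)/\log T\le1/\mathcal K(\nu_a,x_0)$. Let $x_0\uparrow\mu^*$ and apply Lemma 3(iii). Multiplying by $\Delta_a$ and summing over the suboptimal arms yields Eq. (3). ∎
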